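# Consistent Estimation of the Facet Normals of Craig's Simplex under Weak Sub-Gaussian Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In hyperspectral unmixing (HU), the endmember simplex is bounded by $N$ hyperplanes, each given by a normal vector and an offset. We study which of these can be learned when the abundance law and the noise law are both unknown. We assume $N\ge3$, abundances that follow a power law near each facet up to a relative error of order $\beta\in(0,1]$, and signal-independent sub-Gaussian noise whose level $\sigma$ is below a fixed threshold. Pure pixels are not needed, and the noise may be skewed and arbitrarily dependent across bands. We prove that in every decomposition of the pixel law into a bounded signal and equally weak noise, the signal has facets with exactly the true normals. From $L$ pixels and rough pilot normals, we estimate the normals consistently at fixed $\sigma$. When $L^{-c}\le\sigma\le(\log L)^{-1/2}$, the error is of order $(\sigma/\log^{3/2}L)^{1+\beta}$, which is minimax optimal even for known Gaussian noise. The offsets are not identifiable: their minimax error stays at $\sigma^{1+\beta}$, up to powers of $\log(1/\sigma)$, however large $L$ is.

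**Index Terms**— Hyperspectral unmixing, Craig's criterion, hyperplane, blind deconvolution, minimax rate

## 1. INTRODUCTION

HU recovers the spectra of the materials in a scene (endmembers) and their proportions (abundances) from mixed pixels. Craig's criterion [1] takes the smallest simplex that encloses the data. It is exact for noiseless data under a mild purity condition [2].

The HyperCSI algorithm of Lin, Chi, Wang and Chan [3] builds this simplex one hyperplane at a time, and is analyzed for noiseless Dirichlet abundances. To handle noise, it keeps the estimated normals and shrinks the offsets by an empirical factor. This treats the orientations as recoverable without a noise model, and the positions as not. We ask whether that distinction is a property of the problem itself.

Existing consistency results need structural knowledge of the noise. Those for simplices typically assume uniform abundances with Gaussian noise [4, 5], or with bounded noise that shrinks with the target accuracy [6]. A convex support can be estimated at rate $\log\log L/\sqrt{\log L}$ under known Gaussian noise [7]. In one dimension, Hall and Simar [8] locate a boundary in weak noise with a bias of the order of the noise variance.

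The closest work is that of Gassiat, Le Corff and Lehéricy [9] and Capitao-Miniconi, Gassiat and Lehéricy [10]. They allow unknown noise of any strength, and [10] recovers a compact support at rate $1/\log L$ up to iterated logarithms. However, the noise must split into two independent blocks of coordinates.

This paper requires the noise to be weak and light-tailed, and imposes no other structure on it. Under the assumptions of Section 2, we show that the normals survive the noise exactly (Theorem 1). We then estimate normals and offsets, given pilot normals (Theorem 2), and prove lower bounds (Theorem 3). To our knowledge, this is the first consistency result in HU that needs neither a parametric abundance model nor a structural noise model.

Our tool is the complex zero set of the Laplace transform of the data. Separating a multidimensional convolution through its zero sheets is an idea of Lane and Bates [11]. Asymptotics of such zeros have also been used to determine convex bodies; see [12] and the work of Kobayashi described there. Here we show that each facet produces a sheet of zeros running to infinity along its normal, and that weak noise cannot absorb this sheet.

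*Notation:* $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$. A facet is a face of dimension $d-1$. Complex powers use the principal branch, and zeros are counted with multiplicity. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on the parameters $(N,\beta,\Lambda)$ below.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

Let $a_1,\dots,a_N\in\mathbb R^M$ be the endmembers, with $N\ge3$ known, and put $d=N-1$. Apply any fixed linear map $\Pi:\mathbb R^M\to\mathbb R^d$ that keeps the points $\alpha_i=\Pi a_i$ affinely independent. The reduced pixels $x[1],\dots,x[L]$ are independent copies of
$$x=y+w,\qquad y=\sum_{i=1}^N s_i\alpha_i .\tag{1}$$
The simplex $\mathcal T=\operatorname{conv}\{\alpha_1,\dots,\alpha_N\}$ has hyperplanes $\mathcal H_i=\{z:b_i^Tz=h_i\}$, where $b_i$ is the outward unit normal opposite to $\alpha_i$. The depth $D_i=h_i-b_i^Ty$ is a positive multiple of $s_i$.

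Fix $\beta\in(0,1]$ and $\Lambda\ge1$. We assume the following.

- **(A1)** $s_i\ge0$ for all $i$, and $\sum_i s_i=1$.
- **(A2)** The $\alpha_i$ are affinely independent, and $\|\alpha_i\|\le1$.
- **(A3)** For each $i$ there are $\gamma_i\in[0,\Lambda]$, $m_i\in[1/\Lambda,\Lambda]$ and a probability measure $\nu_i$ on $\mathcal T\cap\mathcal H_i$ such that
$$\Big|\mathbb E[\ell(y)1\{D_i\le t\}]-m_it^{\gamma_i}\!\int\ell\,d\nu_i\Big|\le\Lambda t^{\gamma_i+\beta}\tag{2}$$
for all $t\in(0,1]$ and all 1-Lipschitz $\ell:\mathcal T\to[-1,1]$. The variance of $\nu_i$ along every unit $v\perp b_i$ is at least $1/\Lambda$.
- **(A4)** $w$ is independent of $y$, and $\mathbb Ee^{u^Tw}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^d$. In particular, $\mathbb Ew=0$.

Only $N$ and the bounds $\beta,\Lambda,\sigma$ are known. Condition (2) is a second-order tail condition of the kind used in endpoint estimation [13]. It does not require any mass near the vertices.

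Every Dirichlet law satisfies (A3) with $\beta=1$ and some $\Lambda$, because $s_i$ is Beta distributed and independent of $(s_j/(1-s_i))_{j\ne i}$. Multiplying its density by a positive $\beta$-Hölder function gives (A3) with that $\beta$.

The purity-limited laws simulated in [3], Dirichlet conditioned on $\|s\|\le\rho$, satisfy (A3) for some $\beta>0$ whenever $\rho>1/\sqrt{N-1}$. Indeed, at depth $t$ the conditioning event changes on a shell of volume $O(t)$, and Dirichlet densities lie in $L^q$ for some $q>1$.

The problem is to estimate $(b_i,h_i)$. The normals alone already separate the sources, since $b_i^Tx$ equals an affine function of $s_i$ plus noise.

## 3. HYPERPLANE IDENTIFICATION FROM COMPLEX ZEROS

For $z\in\mathbb C^d$, let $F(z)=\mathbb Ee^{z^Ty}$, $G(z)=\mathbb Ee^{z^Tw}$ and $\hat\nu_i(z)=\int e^{z^Ty}d\nu_i(y)$. For $\operatorname{Re}\tau>0$ and $p=\Lambda+1$, put
$$K_i(\tau)=m_i\Gamma(\gamma_i+1)\tau^{-\gamma_i}e^{\tau h_i},\quad f_i(\tau,q)=\frac{F(\tau b_i+q)}{K_i(\tau)},\quad \omega(\tau)=\frac{|\tau|^p}{(\operatorname{Re}\tau)^{p+\beta}} .$$

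**Proposition 1.** *Under (A1)–(A3) there are $r_1,C_0\ge1$ and $\delta\in(0,1)$, depending only on $(\beta,\Lambda)$, with the following properties.*

*(a) For every real unit $v$ with $|v^Tb_i|\le1/2$, the function $\varphi_v(\zeta)=\hat\nu_i(\zeta v)$ has a zero in $|\zeta|<r_1$. Moreover, $|\varphi_v|\ge\delta$ on some circle $|\zeta|=r$ with $r\in[r_1,r_1+1]$.*

*(b) $|f_i(\tau,q)-\hat\nu_i(q)|\le C_0\,\omega(\tau)$ whenever $\operatorname{Re}\tau>0$ and $\|q\|\le r_2:=r_1+4$.*

*Proof:* (a) The function $\varphi_v$ is the Laplace transform of a law on $[-1,1]$ with variance at least $3/(4\Lambda)$. Such a transform has a zero, since otherwise Hadamard's theorem would make it a pure exponential.

These laws form a weakly compact set, on which the transform is continuous locally uniformly in $\zeta$. Rouché's theorem and a finite subcover give $r_1$. Each transform is zero-free on some circle with radius in $[r_1,r_1+1]$, and a second finite subcover gives $\delta$.

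(b) Inequality (2) extends to all $t>0$ with $2\Lambda$ in place of $\Lambda$. Apply it to the real and imaginary parts of $e^{q^Ty}$ in
$$e^{-\tau h_i}F(\tau b_i+q)=\tau\int_0^\infty e^{-\tau t}\,\mathbb E[e^{q^Ty}1\{D_i\le t\}]\,dt .$$
The main term is $m_i\Gamma(\gamma_i+1)\tau^{-\gamma_i}\hat\nu_i(q)$, and the error is at most $C|\tau|(\operatorname{Re}\tau)^{-\gamma_i-\beta-1}$. Divide, and use $|\tau|\ge\operatorname{Re}\tau$. ∎

Define
$$\Omega=\{\tau:\operatorname{Re}\tau>0,\ C_0\omega(\tau)<\delta/64\},\qquad \tau_0=(128C_0/\delta)^{1/\beta}.$$
Polar coordinates show that $\Omega$ is open and connected, and that it contains $[\tau_0,\infty)$.

**Theorem 1.** *Assume (A1)–(A3), and put $\sigma_*=1/(2\tau_0+r_2)$. Suppose that $y+w$ and $y'+w'$ have the same law, where $y'$ is any bounded random vector and each sum has independent terms. Suppose also that*
$$\mathbb Ee^{\|w\|/\sigma_*}\le2,\qquad \mathbb Ee^{\|w'\|/\sigma_*}\le2 .\tag{3}$$
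*Then, for every $i$, the convex hull of the support of $y'$ has a facet with outward normal $b_i$.*

Noise satisfying (A4) with $\sigma\le c\sigma_*$ satisfies (3).

*Proof:* Let $F',G'$ be the transforms of $y',w'$. For $\|z\|<1/\sigma_*$ we have $FG=F'G'$, and Jensen's inequality gives $|G'(z)-1|\le2^{\sigma_*\|z\|}-1<1$. So every zero of $F$ in this ball is a zero of $F'$.

Fix a unit $v\perp b_i$ and the radius $r$ of Proposition 1(a). By Rouché's theorem, for every $\tau\in\Omega$ the function $\zeta\mapsto F(\tau b_i+\zeta v)$ has the same number $J\ge1$ of zeros $\zeta_j(\tau)$ in $|\zeta|<r$. The product
$$P(\tau)=\prod_{j=1}^JF'\big(\tau b_i+\zeta_j(\tau)v\big)$$
is analytic on $\Omega$, because the power sums of its factors are contour integrals over $|\zeta|=r$. It vanishes on $[\tau_0,2\tau_0]$, and hence on all of $\Omega$.

Thus, for each real $\tau\ge\tau_0$, there is $\zeta_\tau$ with $|\zeta_\tau|<r$ and
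$$\int e^{\zeta_\tau v^Tz}\,d\mu_\tau(z)=0 ,$$
where $\mu_\tau$ is the law of $y'$ reweighted by $e^{\tau b_i^Tz}$ and normalized. Along a subsequence $\tau\to\infty$, the numbers $\zeta_\tau$ converge, and $\mu_\tau$ converges to a probability measure on the face of the hull that maximizes $b_i^Tz$.

The integral is still zero in the limit, so $v^Tz$ is not constant on that face. This holds for every unit $v\perp b_i$, so the face is a facet. ∎

Call an abundance law *proper* if every facet of the convex hull of its support lies in some plane $\{s_i=0\}$. This holds when the support is the whole unit simplex or its intersection with a ball.

**Corollary 1.** *In Theorem 1, let $y'=\sum_{i=1}^Ns_i'\alpha_i'$, where $s'$ satisfies (A1) and has a proper law. Then, after relabeling, $\alpha_j'-\alpha_k'=\lambda(\alpha_j-\alpha_k)$ for all $j,k$ and one $\lambda>0$.*

*If the two pixel laws agree in $\mathbb R^M$, and (3) holds there with a sufficiently small constant in place of $\sigma_*$, then also $a_j'-a_k'=\lambda(a_j-a_k)$. This constant may depend on $\Pi$ and the $a_i$.*

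*Proof:* The hull of the support of $y'$ has $N\ge3$ distinct facet normals, so it is full-dimensional. By properness, these are the normals of $\operatorname{conv}\{\alpha'_i\}$. Simplices with the same outward normals are positively homothetic.

For the second claim, apply the first to all maps near $\Pi/2$, which satisfy (A2)–(A3) with a common constant. One labeling serves for a set of maps of positive measure. Since $d\ge2$, two linearly independent vectors remain independent under almost every map. Hence $a_j'-a_k'$ is parallel to $a_j-a_k$, and any map in that set shows that the ratios agree. ∎

**Remark 1.** A variance bound cannot replace (3). Let $\mu=\frac23\delta_0+\frac13\mathrm{Unif}(\mathcal T)$, with $0$ interior to $\mathcal T$, and let $\mu'$ be a slight rotation of $\mu$. A geometric series gives a convolution inverse $\mu^{-1}$. For $\kappa=(\mu'-\mu)*\mu^{-1}$, the integral $\int(1+\|z\|^2)\,d|\kappa|$ tends to zero with the angle.

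Let $\pi'$ be the probability measure proportional to $\sum_{j\ge0}|\kappa|^{*j}$. Since $|\kappa|*\pi'\le\pi'$, the measure $\pi=\pi'+\kappa*\pi'$ is also a probability measure. Both have arbitrarily small second moments, yet $\mu*\pi=\mu'*\pi'$.

### 3.1. Normal Vector Estimation

As in [3], we refine a pilot unit normal $\tilde b_i$. It only needs to satisfy $\|\tilde b_i-b_i\|\le\theta_0$ for a constant $\theta_0$. A soft version of Craig's criterion supplies such pilots.

**Proposition 2.** *Assume (A1), (A2) and (A4). Suppose that $\mathcal T$ is the unique minimum-volume simplex enclosing the support of $y$. Let $\mathcal S$ have minimum volume among simplices in the unit ball with $L^{-1}\sum_n\operatorname{dist}(x[n],\mathcal S)\le2\sigma\sqrt d$.*

*If $\sigma$ is below a threshold depending on $\theta_0$ and the law of $y$, then almost surely, for all large $L$, the suitably labeled normals of $\mathcal S$ are within $\theta_0$ of the $b_i$.*

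*Proof:* Since $\mathbb E\|w\|\le\sigma\sqrt d$, the simplex $\mathcal T$ is eventually feasible, so $\operatorname{vol}\mathcal S\le\operatorname{vol}\mathcal T$. The uniform law of large numbers for 1-Lipschitz functions then gives $\mathbb E_y\operatorname{dist}(y,\mathcal S)\le5\sigma\sqrt d$ eventually. By compactness and uniqueness, simplices with these two properties converge to $\mathcal T$ as $\sigma\to0$. ∎

By [2], the uniqueness hypothesis holds for the Dirichlet examples of Section 2.

The refinement rests on one observation. Along the true normal, the zeros $\zeta_j(\tau)$ settle down as $\tau$ grows. Along a direction that is wrong by $\theta v$, they drift with velocity $-\theta$. Put
$$\hat\Psi(z)=\frac1L\sum_{n=1}^Le^{z^Tx[n]},\qquad R=c_0\min\Big\{\frac{\sqrt{\log L}}{\sigma},\frac1{\sigma^2}\Big\}.$$
The *candidates* are the vectors $u=\tilde b_i+e$ with $e\perp\tilde b_i$ and $\|e\|\le2\theta_0$.

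For each unit $v\perp\tilde b_i$, choose $r(v)\in[r_1,r_1+1]$ to maximize $\min_{|\zeta|=r}|\hat\Psi(\tau_0\tilde b_i+\zeta v)|$. Let $Z(\tau;u,v)$ be the sum of the zeros of $\zeta\mapsto\hat\Psi(\tau u+\zeta v)$ in $|\zeta|<r(v)$.

We *accept* $u$ if, for every such $v$, there are $a\in\mathbb C$ and a function $g$ analytic on $\Omega$ with
$$|g|\le C_1\omega\ \text{ on }\Omega,\qquad |Z(\tau;u,v)-a-g(\tau)|\le L^{-1/5}\ \text{ on }[\tau_0,R].\tag{4}$$
The estimate is $\hat b_i=u/\|u\|$ for any accepted $u$.

### 3.2. Offset Estimation and Performance Analysis

Up to a small error, $\log\hat\Psi(\tau\hat b_i)$ is the sum of $h_i\tau$, a constant, a multiple of $\log\tau$, and a noise term whose derivative vanishes at the origin. The constant and the logarithm cancel in
$$\Delta_i(\tau)=\log\frac{\hat\Psi(4\tau\hat b_i)\,\hat\Psi(\tau\hat b_i)}{\hat\Psi(2\tau\hat b_i)^2}.\tag{5}$$
Let $U=1/(64\sigma)$ and $k=\lceil\log_2(1/\sigma)\rceil$. Let $P_i$ be the best uniform approximation to $\Delta_i$ on $[U/k^2,U]$ by a polynomial of degree at most $k$. We set $\hat h_i=P_i'(0)$.

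**Table 1.** The estimation procedure

| Step | Operation |
|---|---|
| Given | Reduced pixels, $N$, and the bounds $\beta,\Lambda,\sigma$. |
| 1 | Obtain pilots $\tilde b_i$, for example by Proposition 2. |
| 2 | Normalize a candidate satisfying (4) to get $\hat b_i$. If there is none, keep $\tilde b_i$. |
| 3 | Fit $P_i$ to (5) and set $\hat h_i=P_i'(0)$. |
| Output | $(\hat b_i,\hat h_i)$, and the points $\hat\alpha_i$ solving $\hat b_j^T\hat\alpha_i=\hat h_j$ for $j\ne i$. |

The following guarantee is proved in Section 6.

**Theorem 2.** *There are positive constants $\theta_0,c_0,C_1,\sigma_0,L_0,C$, depending only on $(N,\beta,\Lambda)$, with the following property. Assume (A1)–(A4), $L\ge L_0$ and $L^{-c_0}\le\sigma\le\sigma_0$.*

*With probability at least $1-NL^{-1/4}$, for every $i$ and every pilot with $\|\tilde b_i-b_i\|\le\theta_0$, some candidate is accepted, and every accepted candidate gives*
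$$\|\hat b_i-b_i\|\le C\max\Big\{\frac{\sigma}{(\log L)^{3/2}},\frac{\sigma^2}{\log L}\Big\}^{1+\beta},\tag{6}$$
$$|\hat h_i-h_i|\le C\big(\sigma\log^2(1/\sigma)\big)^{1+\beta}.\tag{7}$$

**Remark 2.** The threshold $\sigma_0$ does not depend on $L$. Hence (6) gives consistency at a fixed noise level for the normals, and therefore for the edge directions of $\mathcal T$. The pilots may be computed from the same pixels.

**Remark 3.** For a fixed simplex and small $\sigma$, the errors $\|\hat\alpha_i-\alpha_i\|$ are of the order in (7), which is below the noise level. For comparison, under fixed white Gaussian noise the enclosing offset $\max_nb_i^Tx[n]$ overshoots $h_i$ by about $\sigma\sqrt{2\log L}$ [7].

## 4. PERFORMANCE LIMITS

The next theorem, proved in Section 7, shows that the contrast between (6) and (7) is unavoidable.

**Theorem 3.** *Let $\beta\in(0,1]$. Let $\Lambda$ be sufficiently large and $\sigma$ sufficiently small, in terms of $N$. Among the models satisfying (A1)–(A4) with these parameters, the following hold.*

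*(a) Two models have the same pixel law and the same normals, while each offset differs by at least $c\sigma^{1+\beta}$.*

*(b) If $L\ge3$ and $\sigma^2\log L\le1$, two models with noise $\mathcal N(0,\sigma^2I)$ have normals $b_1$ at a distance of exact order $(\sigma/\log^{3/2}L)^{1+\beta}$, while their $L$-pixel laws are within $L^{-2}$ in total variation.*

In each case, every estimator errs by at least half the separation with probability at least $1/3$ under one of the two models. For small $\sigma$ the same pilots are valid for both, so pilots do not help.

Thus (7) is optimal up to its logarithmic factor. The bound (6) is optimal up to a constant when $\sigma^2\log L\le1$. In that range, ignorance of the whole noise law costs only a constant factor for the normals.

## 5. CONCLUSIONS

For abundances satisfying (A3) and weak sub-Gaussian noise of unknown law, we have shown the following.

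- Every explanation of the data by a bounded signal and equally weak noise retains the true facet normals.
- Given rough pilots, the normals can be estimated consistently. When $L^{-c_0}\le\sigma\le(\log L)^{-1/2}$, the rate is that of known Gaussian noise.
- The offsets can be estimated to order $\sigma^{1+\beta}$ up to logarithms, and in the worst case no number of pixels removes this error.

We have not determined the best dependence on $L$ when $\sigma^2\log L\gg1$. The threshold $\sigma_0$ is not computed numerically, and we claim no running-time bound for Table 1.

## 6. APPENDIX: PROOF OF THEOREM 2

We use two classical estimates [14]. If $P$ has degree at most $k$, where $k\ge2$, and $t_0=U/k^2$ for some $U>0$, then for all $j\ge0$
$$|P^{(j)}(0)|\le C\Big(\frac C{t_0}\Big)^{j}\max_{[t_0,U]}|P|,\qquad \max_{[t_0,U]}|P|\le\frac C{t_0}\int_{t_0}^U|P| ,\tag{8}$$
with $C$ absolute. The first combines Chebyshev's growth bound with Markov's inequality. The second is Nikolskii's inequality.

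The next lemma shows that accuracy $e^{-m}$ near $\tau=S$ reveals a drift as well as if we could observe up to $\tau=Sm$.

**Lemma 1.** *There are constants $R_0\ge4\tau_0$ and $m_0$ with the following property. Let $m\ge m_0$ and $R_0\le S\le e^{m/4}$. Let $g$ be analytic on $\Omega$ with $|g|\le2C_1\omega$. If $|g(\tau)-a-\theta\tau|\le e^{-m}$ on $[S/4,S]$ for some $a,\theta\in\mathbb C$, then $|\theta|\le C(Sm)^{-1-\beta}$.*

*Proof:* Put $\kappa=p/(p+\beta)<1$ and $\tau(z)=z+A(1+z)^\kappa$, with $A\ge1$. For $\operatorname{Re}z>0$,
$$\operatorname{Re}\tau(z)\ge\operatorname{Re}z+A|1+z|^\kappa\cos(\kappa\pi/2),\qquad|\tau(z)|\le2A|1+z| .$$
Hence $\omega(\tau(z))\le CA^{-\beta}$. Fix $A$ so large that $\tau(z)\in\Omega$. Then fix $R_0$ so large that $\tau(\cdot)$ maps $[S/4,S/2]$ into $[S/4,S]$.

Let $Q=\epsilon Sm$, with a small constant $\epsilon$ chosen below. For $m_0$ large, $8S\le Q\le e^{m/2}$. On the disc $\mathcal D=\{|z-Q/2|<Q/2\}$ we have $\operatorname{Re}z\ge|z|^2/Q$. Therefore
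$$\frac{|\tau(z)|}{\operatorname{Re}\tau(z)}\le\frac{CQ}{|z|},\qquad \omega(\tau(z))\le CQ^{-\beta}\Big(\frac Q{|z|}\Big)^{p+2}.$$
Define
$$H(z)=(z/Q)^{p+2}\big[g(\tau(z))-a-\theta\tau(z)\big],\qquad V=Q^{-\beta}+|a|+|\theta|Q .$$
Then $|H|\le CV$ on $\mathcal D$, and $|H|\le e^{-m}\le Ve^{-m/2}$ on the segment $I=[S/4,S/2]$.

The harmonic measure of $I$ in $\mathcal D\setminus I$ is at least $cS/Q$ at $z=Q/4$ and at $z=Q/2$. To see this, apply $z\mapsto Qz/(S(Q-z))$. The disc becomes the right half-plane, the image of $I$ contains $[1/3,1/2]$, and the two points become $Q/(3S)$ and $Q/S$. Comparison with the half-plane Green function bounds the harmonic measure of this fixed slit below by $c/t$ at real $t\ge1$.

The two-constants theorem [15] now gives $|H|\le CVe^{-c/\epsilon}$ at both points. At each of them,
$$|a+\theta\tau(z)|\le CQ^{-\beta}+CVe^{-c/\epsilon}.$$
The two values of $\tau(z)$ are at most $CQ$ and differ by at least $Q/4$. Hence $V\le CQ^{-\beta}+CVe^{-c/\epsilon}$, with constants independent of $\epsilon$. For small $\epsilon$ this yields $|\theta|Q\le V\le CQ^{-\beta}$. ∎

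We now fix $i$ and drop it from the notation. The constant $C_1$ is determined in Step 4 by the constants of Proposition 1. We take $\theta_0$ and $c_0$ small, then $\sigma_0$ small, and finally $L_0$ large.

**Step 1: the noise factor.** For real $u$, real unit $v$ and $|\zeta|\le1/\sigma$, we claim that
$$\Big|\frac{G(u+\zeta v)}{G(u)}-1\Big|\le\exp\big(3|\zeta|(\sigma+\sigma^2\|u\|)\big)-1 .\tag{9}$$
Let $\mathbb E_u$ be expectation under the noise law reweighted by $e^{u^Tw}/G(u)$, and let $t=\|u\|+1/\sigma$. Since $G(u)\ge1$,
$$\mathbb E_ue^{t|v^Tw|}\le G(u+tv)+G(u-tv)\le2e^{2\sigma^2t^2}\le e^{3\sigma^2t^2}.$$
Jensen's inequality with exponent $|\zeta|/t\le1$ proves (9). Its right side is at most $1/2$ when $\|u\|\le2R+1$ and $|\zeta|\le r_2$.

**Step 2: the sampling error.** Let $\Psi=FG$, and let $\mathcal E$ be the event that
$$|\hat\Psi(\tau b+q)-\Psi(\tau b+q)|\le L^{-1/4}\Psi(\tau b)\quad\text{for all }\tau\in[\tau_0,2R],\ \|q\|\le r_2 .$$
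For each integer $j\in[\tau_0-1,2R]$, consider the complex ball of radius $r_2+2$ about $jb$. On this ball,
$$\mathbb E|\hat\Psi(z)-\Psi(z)|^2\le\Psi(2\operatorname{Re}z)/L\le Ce^{2jh}L^{16c_0^2-1}.$$
By the mean-value inequality, the supremum of $|\hat\Psi-\Psi|^2$ on the concentric ball of radius $r_2+1$ is at most $C$ times its integral over the larger ball. Proposition 1(b) also gives $\Psi(\tau b)\ge F(\tau b)\ge c\tau^{-\Lambda}e^{\tau h}$.

Summing over $j$, the expected square of the largest relative error is at most $CR^{2\Lambda+1}L^{16c_0^2-1}$. This is at most $L^{-3/4}$, because $R\le L^{c_0}\sqrt{\log L}$. Markov's inequality gives $\Pr(\mathcal E)\ge1-L^{-1/4}$. The event does not involve the pilot, and we work on it from now on.

Let $\tau\in[\tau_0,2R]$, let $q_0$ be real with $\|q_0\|\le1$, and let $|\zeta|\le r_1+3$. Steps 1 and 2 give
$$\frac{\hat\Psi(\tau b+q_0+\zeta v)}{K(\tau)\,G(\tau b+q_0)}=f(\tau,q_0+\zeta v)\,\chi(\zeta)+O(L^{-1/4}),\tag{10}$$
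where $\chi(\zeta)=G(\tau b+q_0+\zeta v)/G(\tau b+q_0)$ is analytic and $|\chi-1|\le1/2$.

**Step 3: the chosen circle.** The vector $b^*=\lambda b$, with $\lambda=1/(b^T\tilde b)\in[1,2]$, is a candidate. Every unit $v\perp\tilde b$ satisfies $|v^Tb|\le\theta_0\le1/2$.

Apply (10) with $\tau=\lambda\tau_0$ and $q_0=\tau_0(\tilde b-b^*)$, whose norm is at most $2\tau_0\theta_0$. Up to a positive factor, $\hat\Psi(\tau_0\tilde b+\zeta v)$ is then within $\delta/16$ of $\varphi_v\chi$.

On the circle of Proposition 1(a), its modulus is at least $7\delta/16$. The same therefore holds on the chosen circle $|\zeta|=r(v)$, and so $|\varphi_v|\ge\delta/4$ there. Put $\epsilon_1=\delta e^{-r_2}/8$. Since $|\varphi_v'|\le e^{r_2}$ on $|\zeta|\le r_2$,
$$|\varphi_v(\zeta)|\ge\delta/8\quad\text{when }\big||\zeta|-r(v)\big|\le\epsilon_1 .\tag{11}$$

**Step 4: the drift of the zeros.** For $\tau\in\Omega$, we also have $\lambda\tau\in\Omega$. So $\zeta\mapsto f(\lambda\tau,\zeta v)$ has no zero in the annulus (11). Inside the annulus it has as many zeros as $\varphi_v$, say $J\ge1$.

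The sum of the zeros of an analytic function $\phi$ inside a circle is $(2\pi\mathrm i)^{-1}\oint\zeta\phi'/\phi\,d\zeta$. By Proposition 1(b), (11) and Cauchy's estimate, the sum of these $J$ zeros therefore equals $a_*+g_*(\tau)$. Here $a_*$ is the corresponding sum for $\varphi_v$, and $g_*$ is analytic on $\Omega$ with $|g_*|\le C_1\omega$. This defines $C_1$.

Now let $u=b^*+\theta v$ with $\theta\ge0$, and let $\tau\in[\tau_0,R]$ satisfy $\theta\tau\le\epsilon_1$. Then
$$\tau u+\zeta v=\lambda\tau b+(\zeta+\theta\tau)v .$$
The circle of radius $r(v)$ about $\theta\tau$ lies in the annulus (11) and encloses the same $J$ zeros. The factor $\chi$ has no zeros. Thus (10) with $q_0=0$, Rouché's theorem and the contour formula give
$$Z(\tau;u,v)=a_*+g_*(\tau)-J\theta\tau+O(L^{-1/4}).\tag{12}$$

**Step 5: proof of (6).** With $\theta=0$, (12) holds for every $v$, so $b^*$ is accepted.

Any other accepted candidate has the form $u=b^*+\theta v$, with $0<\theta\le4\theta_0$ and a unit $v\perp\tilde b$. Put $S=\min\{R,\epsilon_1/\theta\}$ and $m=(\log L)/6$. Our choices ensure $R_0\le S\le e^{m/4}$. Comparing (4) with (12),
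$$|(g_*-g)(\tau)-(a-a_*)-J\theta\tau|\le e^{-m}\quad\text{on }[S/4,S].$$
Lemma 1 gives $\theta\le C(S\log L)^{-1-\beta}$.

If $S<R$, then $\epsilon_1=\theta S\le C/\log L$, which is false for large $L$. Hence $S=R$. Since $\|u/\|u\|-b\|\le2\theta$, this proves (6).

**Step 6: proof of (7).** Let $t_0=U/k^2$, with $U$ and $k$ as in Section 3.2. Then $[t_0,4U]\subset[\tau_0,2R]$. For $\tau\in[t_0,4U]$, (6) shows that $q_0=\tau(\hat b-b)$ has norm $O(\sigma^\beta)$.

Use (10) with $\zeta=0$. Since $L^{-1/4}\le\sigma^\beta\le\tau^{-\beta}$,
$$\log\hat\Psi(\tau\hat b)=\log K(\tau)+\log G(\tau\hat b)+O(\tau^{-\beta}).$$
Consequently $\Delta(\tau)=h\tau+W(\tau)+O(t_0^{-\beta})$ on $[t_0,U]$, where
$$W(\tau)=\log G(4\tau\hat b)-2\log G(2\tau\hat b)+\log G(\tau\hat b).$$
By (9) with $u=0$, the function $W$ is analytic and bounded by 4 on $|\tau|\le2U$. Also $W'(0)=0$, because $\mathbb Ew=0$.

Let $P_*$ be the degree-$k$ Taylor polynomial of $h\tau+W(\tau)$. Then $P_*'(0)=h$, and the Taylor remainder on $[0,U]$ is at most $4\cdot2^{-k}\le4\sigma$. So $P_*$ is within $Ct_0^{-\beta}$ of $\Delta$ on $[t_0,U]$, and the best approximation $P$ is at least as close.

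Applying (8) to $P-P_*$ gives $|\hat h-h|\le Ct_0^{-1-\beta}$, which is (7). A union bound over $i$ completes the proof. ∎

## 7. APPENDIX: PROOF OF THEOREM 3

Let $\mathcal T_0$ be a regular simplex centered at $0$, with circumradius $1/2$, normals $b_i$ and facet centroids $z_i$. Choose $\varrho=\varrho(N)\le1$ so small that each cylinder
$$\{z_i+q-tb_i:\ q\perp b_i,\ \|q\|\le\varrho,\ 0\le t\le\varrho\}$$
lies in $\mathcal T_0$, at distance at least $3\varrho$ from the other $N-1$ hyperplanes.

Generate $y_0$ by choosing $i$, $q$ and $t$ independently, with $i$ and $q$ uniform. The law of $t$ is specified in each part. All models below have $\gamma_i=1$. It suffices to check (2) for depths up to $\varrho/4$, since a larger $\Lambda$ covers the rest. All constants in these checks depend only on $N$.

**Part (a).** Let $\xi_a$ be uniform on the vertices of the centered copy of $\mathcal T_0$ with height $a$. It has mean zero and norm at most $a$, so it satisfies (A4) when $a\le\sigma$, by Hoeffding's lemma. Its depth below its own $i$th facet is $a$ with probability $1/N$, and zero otherwise.

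Put $a=\sigma/2$ and $a'=a+a^{1+\beta}\le\sigma$. Give $t$ a density on $[0,\varrho]$ proportional to
$$\phi(t)=\sum_{j\ge0}\Big(\frac{-1}{N-1}\Big)^j1\{t>ja\}.$$
For $t>0$ we have $\frac12\le\phi(t)\le1$ and
$$\phi(t)+\frac{\phi(t-a)}{N-1}=1 .\tag{13}$$
With $y_0,\xi_a,\xi_{a'}$ independent, consider
$$(y,w)=(y_0+\xi_a,\ \xi_{a'}),\qquad(y',w')=(y_0+\xi_{a'},\ \xi_a).$$
The pixel laws coincide. The two simplices are obtained from $\mathcal T_0$ by increasing every offset by $a/N$ and $a'/N$, respectively. Their offsets thus differ by $a^{1+\beta}/N$.

It remains to verify (A3). By (13), the depth of $y$ has constant density on $(0,\varrho)$, so $\Pr(D_i\le t)=m_it$ there. Replacing $a$ by $a'$ changes this probability by at most $C(a'-a)1\{t>a\}\le Ct^{1+\beta}$.

In either model, let $\nu_i$ be the law of $z_i+q$ plus a uniform vertex of the $i$th facet of the small simplex. Its tangential variances are bounded below. Conditionally on $D_i\le t$, the signal can be coupled within distance $O(t)$ of a point with law $\nu_i$, because the remaining vertex contributes only when $t\ge a$. This proves (2).

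**Part (b).** We use moment matching, a standard device for Gaussian mixtures (see, e.g., [16]). In the first model, $y=y_0$ with $t$ uniform on $[0,\varrho]$. Put
$$U=\tfrac12\varrho\,\sigma\sqrt{\log L},\qquad k=\lceil e^2\log L\rceil,\qquad t_0=U/k^2,\qquad\theta=c\,t_0^{1+\beta}.$$
Then $U\le\varrho/2$, and $t_0$ is of order $\sigma/\log^{3/2}L$.

By (8) and the Hahn–Banach theorem, for each $j\le k$ there is a function $g_j$ supported on $[t_0,U]$ such that $|g_j|\le(C/t_0)^{j+1}$ and $\int Pg_j=P^{(j)}(0)$ for all $P$ of degree at most $k$. For $|\epsilon|\le\theta$, define
$$g^{(\epsilon)}=\sum_{j=0}^k\frac{\epsilon^{j+1}}{(j+1)!}\,g_j .$$
Then $\int Pg^{(\epsilon)}=\int_0^\epsilon P$ for all such $P$. If the constant in $\theta$ is small, then $\theta\le t_0/2$ and $|g^{(\epsilon)}|\le e^{C\theta/t_0}-1\le t_0^\beta\le1$.

Hence $(1_{[\epsilon,\varrho]}+g^{(\epsilon)})/\varrho$ is a probability density. It has the same first $k$ moments as the uniform density on $[0,\varrho]$.

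Fix a unit $v\perp b_1$. In the second model, given $i=1$ and $q$, draw $t$ from this density with $\epsilon=\theta v^Tq$. Replace $\mathcal H_1$ by the hyperplane $t=\theta v^Tq$, which turns its normal through the angle $\arctan\theta$.

The perturbation $g^{(\epsilon)}$ vanishes for $t-\epsilon<t_0/2$, and is bounded by $t_0^\beta$ elsewhere. So (2) holds with $\nu_1$ uniform on the tilted base of the cylinder. The other facets are unaffected.

Finally, condition on $i=1$ and $q$. The two pixel laws then differ only in the coordinate along $b_1$. Let $d_j$ be the difference of the $j$th moments of $t/\sigma$. Then $d_j=0$ for $j\le k$. Since the densities agree outside $[-U,U]$, we also have $|d_j|\le2(\log L)^{j/2}$.

Expanding the Gaussian kernel in Hermite polynomials and applying the Cauchy–Schwarz inequality bounds the total variation distance by
$$\frac12\Big(\sum_{j>k}\frac{d_j^2}{j!}\Big)^{1/2}\le\Big(\sum_{j>k}e^{-j}\Big)^{1/2}\le L^{-3}.$$
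Averaging over $(i,q)$ and summing over the $L$ pixels gives the claim. ∎
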